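\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{Principal Component Projection with Optimal Polynomials of Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component projection (PCP) at a threshold $\lambda$, with relative tolerance $\gamma$, can be computed by composing an approximate sign function with an inner polynomial that opens a gap at the threshold. Farnham, Shen and Suter formulated the choice of the inner polynomial as an optimization problem, solved it in degrees $1$ and $2$, and left higher degrees open. We treat all degrees. We prove that the optimal polynomial is unique and characterize it. We express it through Chebyshev and Zolotarev polynomials up to a critical degree of order $\lambda^{-1/2}$, and we find the asymptotics of the optimal gap far beyond that degree. We also prove a sharp inequality that compares all degrees at once. For small $\lambda$ and $\gamma$, the largest gap per matrix-vector product is asymptotic to $\log(1+\sqrt2)\,\gamma\sqrt\lambda$, and it is attained exactly by one of our explicit polynomials.
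\end{abstract}

\section{Introduction}
Let $A$ be a matrix with $\|A\|\le1$ and let $\lambda\in(0,1)$. Principal component projection (PCP) maps a vector onto the span of the eigenvectors of $A^\top A$ with eigenvalues at least $\lambda$. When there are many such eigenvectors, one wants the projection without having to find them.

Frostig, Musco, Musco and Sidford \cite{FMMS} showed how to do this. The projector equals $\frac12(I+\sgn p(A^\top A))$ for any function $p$ with the sign of $x-\lambda$. They took $p(x)=(x-\lambda)/(x+\lambda)$, which is applied by ridge regression, and replaced $\sgn$ by a polynomial. Allen-Zhu and Li \cite{AL} reduced the degree of that polynomial. Farnham, Shen and Suter \cite{FSS} then proposed a polynomial for $p$ as well. They called $p$ admissible if it obeys certain range conditions outside $((1-\gamma)\lambda,(1+\gamma)\lambda)$, and asked for the admissible polynomial of degree $n$ with the largest gap $\alpha_n$. Their main theorem solves this problem for $n=2$, in three ranges of $\lambda$. They used it to choose among ridge regression, degree $1$ and degree $2$, and they suggested that higher degrees might do better.

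To our knowledge the problem has remained open for $n\ge3$, apart from its symmetric case. The closest work is that of Eremenko and Yuditskii on best approximation of $\sgn$, on two symmetric intervals \cite{EY1} and on two arbitrary fixed intervals \cite{EY2}. Optimal odd polynomials of low degree appear in \cite{APMG,GSR}, and gap-amplifying polynomials of degree eight are designed in \cite{RJL}. The problem of \cite{FSS} differs from best approximation in two ways: the zero of $p$ is prescribed, and $|p|$ must be smallest at the inner end of each interval. Chebyshev's alternation theorem therefore does not characterize the solution. We shall see that even the exponential rate differs from the one in \cite{EY2}. The stochastic PCP algorithms of \cite{JS} access single rows of $A$ and do not concern this extremal problem.

Our aim is to extend the theorem of \cite{FSS} to all degrees and to decide which degree is best. By symmetry we may take $\lambda\le\frac12$. We obtain the following results.
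\begin{itemize}
\item For all $n$, $\lambda$ and $\gamma$, the optimal polynomial is unique. It is characterized by a quadrature identity on $n-1$ or $n$ of its contact points (Theorem~\ref{thm:char}).

\item The three-range formula of \cite{FSS} extends to every $n$, for $\lambda$ up to a threshold $\lambda_{n-1}$ with $\lambda_1=\frac12$ (Theorem~\ref{thm:explicit}). In the first range $\alpha_n=\tanh^2(n\artanh\sqrt{\alpha_1})$. We find the optimal cubic for all parameters, and the exact least degree at which polynomials overtake ridge regression.

\item For all $n$, $\lambda\le\frac12$ and $\gamma$,
\[
\alpha_n\le n\,\min\left\{n,\ \frac{\log(1+\sqrt2)}{\artanh\sqrt\lambda}\right\}\frac{\lambda\gamma}{1-\lambda},
\]
and the constant $\log(1+\sqrt2)$ is sharp (Theorem~\ref{thm:sharp}). For small $\lambda$ and $\gamma$, the degree that maximizes $\alpha_n/n$ is one of two specified consecutive integers, both covered by our formulas (Theorem~\ref{thm:best}).

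\item We determine the asymptotics of $\alpha_n$ as $n\sqrt\lambda\to\infty$, allowing $\lambda$ and $\gamma$ to vary with $n$ (Theorem~\ref{thm:asym}).
\end{itemize}

Section~\ref{sec:prel} recalls the problem and some classical tools. Section~\ref{sec:char} proves uniqueness and the characterization, and Section~\ref{sec:explicit} gives the explicit solutions. Section~\ref{sec:choice} compares the degrees with ridge regression and with each other. Section~\ref{sec:asym} treats large degrees, and Section~\ref{sec:concl} states what remains open.

\section{Preliminaries}\label{sec:prel}
We write $\mathcal P_n$ for the real polynomials of degree at most $n$, $\mathcal V_n$ for those that vanish at $\lambda$, and $T_n$ for the Chebyshev polynomial of the first kind. Throughout, $0<\lambda\le\frac12$ and $0<\gamma<1$. The reflection $p\mapsto-p(1-\cdot)$ reduces larger thresholds to this range \cite[Proposition 1]{FSS}. Put
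\[
\delta=\lambda\gamma,\quad a=\lambda-\delta,\quad b=\lambda+\delta,\quad E=[0,a]\cup[b,1],\quad \sigma(x)=\sgn(x-\lambda).
\]

\subsection{The optimization problem}
\begin{definition}[\cite{FSS}]
A polynomial $p$ is $(\lambda,\gamma)$-admissible if $p(\lambda)=0$,
\[
-1\le p(x)\le p(a)<0\ \text{ on }[0,a],\qquad 0<p(b)\le p(x)\le1\ \text{ on }[b,1].
\]
Its gap is $\alpha(p)=\min\{-p(a),p(b)\}$.
\end{definition}

Let $\alpha_n=\alpha_n(\lambda,\gamma)$ be the largest gap of an admissible $p\in\mathcal P_n$. It is attained, by compactness, and $\alpha_1=\delta/(1-\lambda)$. We shall use the quantities
\[
h=\artanh\sqrt{\alpha_1},\qquad H=\artanh\sqrt b,\qquad H_0=\artanh\sqrt\lambda,
\]
\[
\ell=\log(1+\sqrt2)=0.88137\ldots,\qquad \nu_0=\frac{\ell}{H_0},\qquad \phi=\frac{\delta}{\sqrt{\lambda(1-\lambda)}}.
\]
Note that $\sinh\ell=1$, $h<H$ and $\nu_0\ge1$. Also
\begin{equation}\label{eq:rel}
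\alpha_1=\gamma\sinh^2H_0,\qquad \nu_0\alpha_1=\ell\phi\,\frac{\sinh H_0}{H_0}\ge\ell\phi\Big(1+\frac{H_0^2}{6}\Big).
\end{equation}

The gap controls the cost of PCP. For $\epsilon\in(0,\frac12)$ and $N\ge\frac1{\sqrt2\alpha}\log\frac3{\epsilon\alpha^2}$, there is $\Gamma\in\mathcal P_{2N+1}$ with $|\Gamma-\sgn|\le\epsilon$ for $\alpha\le|x|\le1$ and $|\Gamma|\le1$ on $[-\alpha,\alpha]$ \cite[Theorem 5.1]{AL}. Let $p\in\mathcal P_n$ be admissible with gap $\alpha$ and $|p|\le1$ on $[0,1]$. Then $\frac12(1+\Gamma\circ p)$ is within $\epsilon$ of the step function on $E$ and lies in $[-\epsilon,1+\epsilon]$ on $[a,b]$. It therefore gives a $(\gamma,\epsilon)$-approximate PCP in the sense of \cite{FSS}, using $n(2N+1)$ products with $A^\top A$. Following \cite{FSS}, we ignore the logarithm and rank degrees by $\alpha_n/n$.

\subsection{Classical tools}
The first tool is the argument of de la Vall\'ee Poussin.

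\begin{lemma}\label{lem:alt}
\begin{itemize}
\item[(i)] If $q\in\mathcal P_{n-1}$ is alternately $\ge0$ and $\le0$ at $n+1$ increasing points, then $q=0$.
\item[(ii)] Let $P\in\mathcal V_n$, and let $\sigma P$ take the values $\beta$ and $1$ alternately at $n+1$ increasing points of $E$. Then $\alpha_n\le\beta$, and an admissible $p\in\mathcal P_n$ with gap $\beta$ must equal $P$.
\end{itemize}
\end{lemma}
\begin{proof}
The $n$-th divided difference of $q$ is zero and its terms have one sign, so they all vanish. This gives (i). If $\alpha(p)\ge\beta$, then (i) applies to $(p-P)/(x-\lambda)$. Hence $p=P$, and so $\alpha(p)\le\beta$.
\end{proof}

Put $\theta_x=2\arcsin\sqrt x$, so that $d\theta_x/dx=(x(1-x))^{-1/2}$. The substitution $f(\theta)=p(\sin^2\frac\theta2)$ identifies $\mathcal P_n$ with the even trigonometric polynomials of degree at most $n$. The counterpart of $\sigma$ is the function $\chi$ equal to $-1$ on the intervals $I_m=[2\pi m-\theta_\lambda,2\pi m+\theta_\lambda]$, $m\in\mathbb Z$, and to $1$ elsewhere.

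We need two results of M.~Riesz \cite{Riesz}. First, a nonzero real trigonometric polynomial $f$ of degree at most $n$ has no zero at distance less than $\pi/(2n)$ from a point where $|f|$ is maximal. Second, with $s_j=(j+\frac12)\pi$,
\begin{equation}\label{eq:riesz}
f'(\theta)=n\sum_{j\ge0}\frac{(-1)^j}{s_j^2}\Big[f\Big(\theta+\frac{s_j}n\Big)-f\Big(\theta-\frac{s_j}n\Big)\Big],\qquad \sum_{j\ge0}\frac1{s_j^2}=\frac12 .
\end{equation}
This formula holds for every entire function of exponential type at most $n$ that is bounded on $\mathbb R$ \cite[Chapter 11]{Boas}.

\section{Admissible Polynomials of Arbitrary Degree}\label{sec:char}
For $x\in E$ let $e(x)=a$ if $x\le a$, and $e(x)=b$ otherwise. Define
\[
\partial p(x)=\frac{p(x)-p(e(x))}{x-e(x)},\qquad \partial p(a)=p'(a),\qquad \partial p(b)=p'(b).
\]
A polynomial $p\in\mathcal V_n$ with $\alpha(p)>0$ is admissible exactly when $\sigma p\le1$ and $\partial p\ge0$ on $E$. We call $x\in E$ an \emph{upper} contact point of an admissible $p$ if $|p(x)|=1$, and a \emph{lower} contact point if $\partial p(x)=0$. Since $p$ is not constant, there are finitely many contact points, none has both types, and $a$ and $b$ are not upper. Every contact point other than $0$ and $1$ is a zero of $p'$.

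\begin{definition}
A certificate for an admissible $p\in\mathcal P_n$ consists of a set $X$ of contact points, weights $c_x>0$ for $x\in X$, and $\mu\in[0,1]$, such that $\mu p(b)-(1-\mu)p(a)=\alpha(p)$ and
\begin{equation}\label{eq:cert}
\mu\,r(b)-(1-\mu)\,r(a)=\sum_{x\in X\ \mathrm{upper}}c_x\sigma(x)r(x)-\sum_{x\in X\ \mathrm{lower}}c_x\,\partial r(x)\qquad\text{for all }r\in\mathcal V_n .
\end{equation}
\end{definition}

Taking $r=p$ shows that the upper weights add up to $\alpha(p)$. In particular $X$ is not empty. The next lemma shows that it must be large.

\begin{lemma}\label{lem:many}
In any certificate, $X$ contains $n-1$ increasing points of alternating type.
\end{lemma}
\begin{proof}
This is clear for $n\le2$. Let $n\ge3$, and suppose the type changes at most $n-3$ times along $X$. Then some $q\in\mathcal P_{n-3}$ is positive at the upper points and negative at the lower points. For $r=(x-a)(x-\lambda)(x-b)q$, the left side of \eqref{eq:cert} is zero and each term on the right contributes a positive amount. This is a contradiction.
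\end{proof}

\begin{theorem}\label{thm:char}
Let $n\ge1$.
\begin{itemize}
\item[(i)] An admissible $p\in\mathcal P_n$ is optimal if and only if it has a certificate with $|X|\in\{n-1,n\}$.
\item[(ii)] There is exactly one optimal polynomial $p_n=p_n^{\lambda,\gamma}$.
\item[(iii)] Its degree is $n-1$ or $n$, all its critical points are real, and $\lambda$ is its only zero in $[0,1]$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof does not use $\lambda\le\frac12$, so we may exchange left and right by reflection.

(i) This is the usual duality argument. If $p$ has a certificate and $\tilde p\in\mathcal P_n$ is admissible, then
\begin{equation}\label{eq:weak}
\alpha(\tilde p)\le\mu\tilde p(b)-(1-\mu)\tilde p(a)\le\sum_{x\in X\ \mathrm{upper}}c_x=\alpha(p).
\end{equation}
Conversely, let $p$ be optimal. Consider three kinds of functionals of $r\in\mathcal V_n$: $-\sigma(x)r(x)$ at the upper points, $\partial r(x)$ at the lower points, and $\sigma(x)r(x)$ at those $x\in\{a,b\}$ where $|p(x)|=\alpha(p)$. If some $r$ made them all positive, then $p+\varepsilon r$ would be admissible with a larger gap for small $\varepsilon>0$. By Gordan's theorem, a nontrivial nonnegative combination of them is zero. It involves the third kind, because $r=(x-\lambda)-p$ makes the first two kinds positive. Normalizing gives a certificate. Carath\'eodory's theorem for cones gives $|X|\le\dim\mathcal V_n=n$, and Lemma~\ref{lem:many} gives $|X|\ge n-1$.

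(ii) Let $p$ and $\tilde p$ be optimal, and suppose $r=\tilde p-p\ne0$. Take a certificate for $p$. By reflection assume $\mu>0$. Equality holds in \eqref{eq:weak}, so $\tilde p(b)=p(b)$, and each point of $X$ is a contact point of the same type for $\tilde p$. Therefore:
\begin{itemize}
\item $r$ vanishes at $\lambda$, at $b$, on $X\cap[b,1]$ and at the upper points of $X$;
\item $r(x)=r(a)$ at the lower points of $X\cap[0,a]$;
\item $r'$ vanishes on $X\setminus\{0,1\}$.
\end{itemize}
If $r(a)=0$, or if $X\cap[0,a]$ has no lower point, then $r$ has $|X|+2>n$ zeros counted with multiplicity, which is impossible. So $r(a)\ne0$, which forces $\mu=1$, and $X\cap[0,a]$ has a lower point.

Rolle's theorem gives $1+|X\cap(b,1]|$ zeros of $r'$ in $(\lambda,1)\setminus X$. In total $r'$ has at least $|X|+|X\cap(b,1)|$ zeros. It follows that $|X|=n-1$, that $X\cap(b,1)$ is empty, and that $r'$ has no zeros besides those counted. By Lemma~\ref{lem:many}, the types alternate along $X$.

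Let $z$ be the largest point of $X\cap[0,a]$. Suppose $z$ is upper, and apply \eqref{eq:cert} to $q=(x-\lambda)(x-b)\prod_{y\in X\setminus\{z\}}(x-y)$. We get
\[
0=-c_zq(z)-q(a)\sum_{x\in X\cap[0,a]\ \mathrm{lower}}\frac{c_x}{a-x}.
\]
This is impossible, since $q$ has no zero in $[z,a]$. So $z$ is lower. If $z<a$, then $r'$ has a further zero in $(z,a)$. Hence $z=a$. By alternation, $X\cap[b,1]$ is either empty or consists of the upper point $1$.

Choose $\beta$ so that $F=1+p+\beta r$ vanishes at $a$. Then $F$ vanishes on $X\cap[0,a]$, and doubly at $a$. Write
\[
F=(x-a)^2\,\Pi(x)\,l(x),\qquad \Pi(x)=\prod_{y\in X,\ y<a}(x-y).
\]
Here $\deg l\le1$, and $l$ is constant unless $1\in X$. Put $\rho=\Pi(b)/\Pi(\lambda)\ge1$. Since $F(\lambda)=1$ and $1<F(b)\le2$, we have $l(\lambda)/l(b)=4\rho/F(b)\ge2\rho$. Thus $l$ is not constant, $1\in X$, and $F(1)=2$. So $l>0$ on $[\lambda,1]$, and $\log F$ is strictly concave there. Concavity of $\log\Pi$ gives $\delta\,\Pi'(b)/\Pi(b)\le\log\rho$, whence
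\[
\delta\,\frac{F'(b)}{F(b)}\le1+\log\rho+(1-2\rho)\le0 .
\]
It follows that $F(1)<F(b)\le2$, a contradiction.

(iii) Let $J$ be the smallest closed interval containing the zeros of $p=p_n$ in $(a,b)$. We claim that $p'$ has at least $n-2$ zeros in $[0,1]\setminus J$, counted with multiplicity. Take the $n-1$ points of Lemma~\ref{lem:many}. They prove the claim unless they include both $0$ and $1$. In that case they give $n-3$ zeros, and one of the two points adjacent to $(a,b)$ is lower, say $z\le a$. If $z<a$, there is another zero in $(z,a)$. If $z=a$, then $p''(a)\le0$, so either $a$ is a multiple zero of $p'$ or $p$ has a local minimum between $a$ and $J$. This proves the claim, and with it the first two assertions.

Finally, $p'$ has at most one zero in $J$, so $p$ has at most two zeros in $(a,b)$, counted with multiplicity. Their number is odd, so it is one.
\end{proof}

\section{Explicit Optimal $(\lambda,\gamma)$-Admissible Polynomials}\label{sec:explicit}
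The map $y(x)=(1+b-2x)/(1-b)$ sends $[b,1]$ onto $[-1,1]$. It satisfies $y(b)=1$, $y(\lambda)=\cosh2h$ and $y(0)=\cosh2H$. For a polynomial $Z$ put
\[
P_Z(x)=\frac{Z(\cosh2h)-Z(y(x))}{Z(\cosh2h)+1}.
\]

\begin{lemma}\label{lem:PZ}
Let $Z$ be nonconstant with $Z(1)=1$ and $|Z|\le1$ on $[-1,1]$, and let all its zeros be real and less than $1$. Then $P=P_Z/\max\{1,|P_Z(0)|\}$ is admissible, with gap $P(b)$.
\end{lemma}
\begin{proof}
Clearly $P_Z(b)\le P_Z\le1$ on $[b,1]$. The polynomial $Z$ is increasing and convex on $[1,\infty)$, so $P_Z$ is increasing and concave on $[0,b]$. As $P_Z(\lambda)=0$, this gives $-P_Z(a)\ge P_Z(b)>0$.
\end{proof}

For $Z=T_n$ we have
\[
P_{T_n}(b)=\tanh^2nh,\qquad P_{T_n}(0)=1-R(n),\qquad\text{where}\quad R(s)=\frac{\cosh^2sH}{\cosh^2sh}.
\]
The function $R$ increases strictly to infinity, and $R(1)=1/(1-\lambda)\le2$. We define the \emph{critical degree} $\nu=\nu(\lambda,\gamma)\ge1$ by $R(\nu)=2$.

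To see how $R(n)$ depends on the parameters, factor $1+T_n(y(x))$. With $\tau_j=\sin^2\frac{(2j-1)\pi}{2n}$, this gives
\[
R(n)=\prod_{j=1}^n\Big(1-\frac1{(1+\gamma)(1-\tau_j)+\tau_j/\lambda}\Big)^{-1}.
\]
The product is strictly increasing in $\lambda$ and tends to $1$ as $\lambda\to0$. So for fixed $\gamma$ there is a unique threshold $\lambda_n$ at which $R(n)=2$, and $\lambda\le\lambda_n$ if and only if $n\le\nu$. The thresholds decrease, and the first two are $\lambda_1=\frac12$ and $\lambda_2=1/(3+2\sqrt2-\gamma)$. The product is also nonincreasing in $\gamma$, so
\begin{equation}\label{eq:R}
R(n)\le\cosh^2nH_0 .
\end{equation}
In particular, $n\le\nu_0$ implies $n\le\nu$.

\subsection{The Case of $\lambda\le\lambda_{n-1}$}
Let $n\ge2$ and $0\le s\le1$. Among the polynomials $(1-s)y^n+sy^{n-1}+q(y)$ with $q\in\mathcal P_{n-2}$, take the one of least maximum norm on $[-1,1]$, and divide it by that norm. The result is the Zolotarev polynomial $Z_s$. We use the following classical facts \cite{Akh,CT}.

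The polynomial $Z_s$ depends continuously on $s$, with $Z_0=T_n$ and $Z_1=T_{n-1}$. Its zeros are real and less than $1$. It takes the values $1,-1,1,\dots$ at $n$ points $1=y_1>\dots>y_n\ge-1$. Zolotarev expressed it through Chebyshev polynomials for small $s$ and through elliptic functions otherwise.

\begin{theorem}\label{thm:explicit}
\begin{itemize}
\item[(i)] For all $n\ge1$ we have $\alpha_n\le\tanh^2nh$. Equality holds if and only if $\lambda\le\lambda_n$, and then
\[
p_n(x)=\frac{\cosh2nh-T_n\big(\frac{1+b-2x}{1-b}\big)}{\cosh2nh+1}.
\]
\item[(ii)] Let $n\ge2$ and $\lambda_n'=\lambda_n\big/\big(1-(1-(1+\gamma)\lambda_n)\sin^2\frac\pi{2n}\big)$. If $\lambda_n\le\lambda\le\lambda_n'$, then
\[
p_n^{\lambda,\gamma}(x)=p_n^{\lambda_n,\gamma}(\lambda_nx/\lambda),\qquad \alpha_n(\lambda,\gamma)=\alpha_n(\lambda_n,\gamma).
\]
\item[(iii)] Let $n\ge2$ and $\lambda_n\le\lambda\le\lambda_{n-1}$. Exactly one $s\in[0,1]$ satisfies $Z_s(\cosh2H)=2Z_s(\cosh2h)+1$, and for this $s$
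\[
p_n=P_{Z_s},\qquad \alpha_n=\frac{Z_s(\cosh2h)-1}{Z_s(\cosh2h)+1}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) The polynomial $P_{T_n}$ alternates between $\tanh^2nh$ and $1$ at the $n+1$ points $b+(1-b)\sin^2\frac{j\pi}{2n}$, $0\le j\le n$. By Lemma~\ref{lem:PZ} it is admissible exactly when $R(n)\le2$. Now apply Lemma~\ref{lem:alt}.

(ii) For every $\lambda\ge\lambda_n$ the dilated polynomial is admissible, has gap $\alpha_n(\lambda_n,\gamma)$, and equals $-1$ at $0$. The condition $\lambda\le\lambda_n'$ says that the points from (i) with $j\le n-1$ remain in $[b,1]$ after dilation. Together with $0$ they are $n+1$ points of alternation.

(iii) We have $P_{Z_0}(0)\le-1\le P_{Z_1}(0)$. Hence some $s$ gives $P_{Z_s}(0)=-1$, which is the stated equation. For any such $s$, the polynomial $P_{Z_s}$ is admissible by Lemma~\ref{lem:PZ}. It alternates at $0$ and the preimages of $y_1,\dots,y_n$, so it equals $p_n$. The ratio of the coefficients of $y^n$ and $y^{n-1}$ then determines $s$.
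\end{proof}

For $n=2$ the three endpoints are $1/(3+2\sqrt2-\gamma)$, $1-\frac{\sqrt2}2$ and $\frac12$, and we recover the main theorem of \cite{FSS}. For given $\lambda$ and $\gamma$, Theorem~\ref{thm:explicit} covers every degree $n\le\lceil\nu\rceil$.

\subsection{The Optimal Admissible Cubic Polynomials}
For $n=3$ it remains to treat $\lambda\ge\lambda_2$. Put $v=(x-\lambda)/(1-\lambda)$, $\kappa=1+\alpha_1+\alpha_1^2$, and
\[
\lambda^*=\frac2{2-\gamma+\sqrt{12-3\gamma^2}}.
\]
For $0\le s\le1$, let $C_s(x)$ be the polynomial $(1-s)v(1+\alpha_1-v)+sv(\kappa-v^2)$ divided by its maximum over $x\in[b,1]$. The odd cubic $C_1$ is, up to scaling, the known optimum for symmetric intervals \cite{APMG,GSR}.

\begin{proposition}\label{prop:cubic}
If $\lambda_2\le\lambda\le\lambda^*$, then $C_s(0)=-1$ for some $s\in[0,1]$, and $p_3=C_s$. If $\lambda^*\le\lambda\le\frac12$, then
\[
p_3=C_1=\frac{3\sqrt3}{2\kappa^{3/2}}\,v(\kappa-v^2),\qquad \alpha_3=\frac{3\sqrt3\,\alpha_1(1+\alpha_1)}{2\kappa^{3/2}}.
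\]
\end{proposition}
\begin{proof}
Each $C_s$ is concave on $[b,1]$ and satisfies $-C_s(a)\ge C_s(b)=C_s(1)>0$. It thus has three alternation points in $[b,1]$. The local minimum of $C_1$ is at $v=-\sqrt{\kappa/3}$, and this point lies in $[0,a]$ exactly when $\lambda\ge\lambda^*$. In that case $C_1$ is admissible by oddness, and its minimum is a fourth alternation point.

If $\lambda_2\le\lambda\le\lambda^*$, every $C_s$ increases on $[0,a]$. Also $C_0(0)=P_{T_2}(0)\le-1\le C_1(0)$. So some $C_s$ equals $-1$ at $0$. It is admissible, with $0$ as the fourth point. Lemma~\ref{lem:alt} finishes both cases.
\end{proof}

\section{Ridge Regression and the Choice of Degree in PCP}\label{sec:choice}
Ridge regression has gap $\alpha_r=\gamma/(2+\gamma)$. Quadratics reach this value only when $\lambda$ exceeds roughly $0.1$ \cite{FSS}. For every threshold we can now give the exact degree that is needed.

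\begin{proposition}\label{prop:ridge}
We have $\alpha_n\ge\alpha_r$ if and only if $\sinh^2nh\ge\gamma/2$. In particular, $n\ge\sqrt{(1-\lambda)/(2\lambda)}$ suffices.
\end{proposition}
\begin{proof}
The condition is equivalent to $\tanh^2nh\ge\alpha_r$. By Theorem~\ref{thm:explicit}(i) it is necessary, and it is sufficient when $\lambda\le\lambda_n$. At $\lambda=\lambda_n$, inequality \eqref{eq:R} gives $nH_0\ge\ell$, so $\sinh^2nh\ge n^2\alpha_1\ge\ell^2\gamma>\gamma/2$. For $\lambda>\lambda_n$, dilation then gives $\alpha_n(\lambda,\gamma)\ge\alpha_n(\lambda_n,\gamma)>\alpha_r$. The last assertion follows from $\sinh^2nh\ge n^2\alpha_1$.
\end{proof}

To compare the degrees with each other, we must bound $\alpha_n$ where no formula is available. We first show that $p_n$ is controlled on $(a,b)$, although admissibility does not bound it there.

\begin{lemma}\label{lem:range}
Let $\gamma\le\frac34$ and $n\phi\le1.17$. Then $\theta_b-\theta_\lambda<\pi/(2n)$, and $0\le\sigma p_n\le1$ on all of $[0,1]$.
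\end{lemma}
\begin{proof}
Since $\lambda\le\frac12$,
\[
\theta_b-\theta_\lambda\le\theta_\lambda-\theta_a\le\frac{2(\sqrt\lambda-\sqrt a)}{\sqrt{1-\lambda}}=\frac{2\phi}{1+\sqrt{1-\gamma}}\le\frac43\phi<\frac\pi{2n}.
\]
By the first result of Riesz, the maximum of $|p_n|$ on $[0,1]$ is not attained in $[a,b]$. It is therefore at most $1$. The sign is given by Theorem~\ref{thm:char}(iii).
\end{proof}

This sign condition allows us to improve Bernstein's inequality for large degrees.

\begin{lemma}\label{lem:large}
Let $\gamma\le\frac34$, $n\phi\le1.17$ and $n>\frac32\nu_0$.
\begin{itemize}
\item[(i)] If $\lambda\le\frac13$, then $\alpha_n\le n\phi\,\big(0.877+\frac1{6n^2}\big)$.
\item[(ii)] If $\lambda>\frac13$ and $b\le\frac23$, then $\alpha_n\le1.931\,n\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $f(\theta)=p_n(\sin^2\frac\theta2)$, so that $0\le\chi f\le1$. By the mean value theorem there is $x\in(\lambda,b)$ such that, with $\theta=\theta_x$,
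\begin{equation}\label{eq:mvt}
\alpha_n\le p_n(b)=\frac{\delta f'(\theta)}{\sqrt{x(1-x)}}.
\end{equation}
The angle $\theta_\lambda=2\arcsin\tanh H_0$ is a concave function of $H_0\in[0,\ell]$, and it equals $\pi/2$ at $\ell$. Hence $\nu_0\theta_\lambda\ge\pi/2$ and $n\theta_\lambda>3\pi/4$. By this and Lemma~\ref{lem:range}, both $\theta-s_0/n$ and $\theta-s_1/n$ lie in $I_0$.

(i) Insert $\pm f\le\frac12(1\pm\chi)$ into \eqref{eq:riesz} to get
\[
\frac{f'(\theta)}n\le\frac12+\sum_{m\in\mathbb Z}\sum_{j\ge0}\frac{(-1)^j}{s_j^2}\Big[\mathbf 1_{I_m}\Big(\theta-\frac{s_j}n\Big)-\mathbf 1_{I_m}\Big(\theta+\frac{s_j}n\Big)\Big].
\]
The term $m=0$ is a partial sum of $\sum(-1)^js_j^{-2}$ with at least two terms. It is at most $\frac4{\pi^2}(1-\frac19+\frac1{25})<0.377$. Each other $m$ gives an alternating sum with decreasing terms, which is at most $(n\operatorname{dist}(\theta,I_m))^{-2}$.

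Since $b\le1-\lambda$, we have $\theta_\lambda\le\theta\le\pi-\theta_\lambda$. So the distances from $\theta$ to $I_1,I_{-1},I_2,I_{-2},\dots$ are at least $\pi,2\pi,3\pi,4\pi,\dots$, and these terms add up to at most $1/(6n^2)$. Finally use $x(1-x)\ge\lambda(1-\lambda)$ in \eqref{eq:mvt}.

(ii) As $n\ge2$, we have $\theta+s_1/n\le\theta_\lambda+\pi\le2\pi-\theta_\lambda$. So the term $j=1$ of \eqref{eq:riesz} is nonpositive, and $f'(\theta)/n\le1-8/(9\pi^2)<0.91$. Now use $x(1-x)\ge\frac29$ in \eqref{eq:mvt}.
\end{proof}

The degrees between $\nu_0$ and $\frac32\nu_0$ are governed by the function $d(z)=z+\coth z-2\tanh z$. It is convex for $z>0$, and
\[
d(\ell)=\ell,\qquad d'(\ell)=-1,\qquad d(\tfrac32\ell)=\tfrac32\ell-\tfrac17(5\sqrt2-3)<0.75 .
\]
Consequently
\begin{equation}\label{eq:d}
d(z)<\ell\qquad\text{for }\ell<z\le\tfrac32\ell .
\end{equation}

\begin{theorem}\label{thm:sharp}
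For all $n\ge1$, $\lambda\in(0,\frac12]$ and $\gamma\in(0,1)$,
\begin{equation}\label{eq:sharp}
\alpha_n\le n\min\{n,\nu_0\}\,\alpha_1 .
\end{equation}
If $n\le\nu_0$, then also $\alpha_n\ge n^2\alpha_1/(1+\gamma)$. In particular,
\begin{equation}\label{eq:twosided}
\frac{\lfloor\nu_0\rfloor}{1+\gamma}\,\alpha_1\le\max_{n\ge1}\frac{\alpha_n}n\le\nu_0\,\alpha_1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $n\le\nu_0$. Then $\alpha_n=\tanh^2nh\le n^2\tanh^2h=n^2\alpha_1$. Moreover $\sinh^2nh\ge n^2\alpha_1$ and $n^2\alpha_1\le\gamma\sinh^2nH_0\le\gamma$. Hence $\alpha_n\ge n^2\alpha_1/(1+n^2\alpha_1)\ge n^2\alpha_1/(1+\gamma)$.

It remains to prove $\alpha_n\le n\nu_0\alpha_1$ for $n>\nu_0$. Then $n\ge2$, and we may assume $n\nu_0\alpha_1<1$. This gives $\alpha_1<1/n\le\frac12$ and, by \eqref{eq:rel}, $n\phi<1/\ell<1.17$. We distinguish three cases.

(i) $\gamma\ge\frac34$. Differentiating $\coth s-1/s=\sum_{k\ge1}2s/(s^2+k^2\pi^2)$ gives $s^{-2}-\sinh^{-2}s\le\frac13$. Thus $\coth^2s\ge s^{-2}+\frac23$, and so $\tanh^2s\le\sqrt{3/8}\,s$. Convexity of $\artanh$ on $[0,1/\sqrt2]$ gives $h\le\ell\sqrt{2\alpha_1}$, and \eqref{eq:rel} gives $H_0\le\sqrt{4\alpha_1/3}$. Therefore
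\[
\alpha_n\le\tanh^2nh\le n\ell\sqrt{3\alpha_1/4}\le n\ell\alpha_1/H_0=n\nu_0\alpha_1 .
\]

(ii) $\gamma<\frac34$ and $n\le\frac32\nu_0$. Write $x=\lambda+(1-\lambda)\sin^2\psi$, and define $P\in\mathcal V_n$ by
\[
P(x)=\sin^2n\psi-(n-\nu_0)\tan\psi\,\sin n\psi\,\cos n\psi .
\]
Let $x_j$ be the point where $\psi=j\pi/(2n)$. At $x_1,\dots,x_{n-1}$ the values of $P$ are $1,0,1,\dots$. The point $x=0$ corresponds to $\psi=iH_0$. With $z=nH_0$, inequality \eqref{eq:d} gives
\[
P(0)=-\sinh^2z+(n-\nu_0)\tanh H_0\sinh z\cosh z\le-1+(d(z)-\ell)\sinh z\cosh z\le-1 .
\]
At $x=b$ we have $\sin^2\psi=\alpha_1<\frac3{2n^2}<\sin^2\frac\pi{2n}$, so $b<x_1$.

Put $q=(P-p_n)/(x-\lambda)$. By Lemma~\ref{lem:range}, $q(0)\ge0$, $q(x_1)\ge0$, $q(x_2)\le0$, and so on. If $q(b)<0$, the $n+1$ points $0,b,x_1,\dots,x_{n-1}$ contradict Lemma~\ref{lem:alt}(i). Hence $\alpha_n\le P(b)$.

To estimate $P(b)$, let
\[
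w(\psi)=\frac{\sin n\psi}{n\sin\psi}=\frac1n\sum_{j=0}^{n-1}\cos\big((n-1-2j)\psi\big).
\]
The Cauchy--Schwarz inequality gives $w(2\psi)\ge2w(\psi)^2-1$. Since $\nu_0\le n\le2\nu_0$ and $w^2\le1$,
\[
P(b)=n\alpha_1\big[nw(\psi)^2-(n-\nu_0)w(2\psi)\big]\le n\alpha_1\big[n-\nu_0+(2\nu_0-n)w(\psi)^2\big]\le n\nu_0\alpha_1 .
\]

(iii) $\gamma<\frac34$ and $n>\frac32\nu_0$. If $\lambda\le\frac13$, combine Lemma~\ref{lem:large}(i) with \eqref{eq:rel}, using $0.877<\ell$ and $n^{-2}<4H_0^2/(9\ell^2)<\ell H_0^2$.

Let $\lambda>\frac13$. For $n=2$, the linear function $p_2/(x-\lambda)$ is at most $1/\lambda$ at $0$ and at $1$. So $\alpha_2\le\gamma\le2\alpha_1\le2\nu_0\alpha_1$. For $n\ge3$ we have $\alpha_1<\frac13$, so $b=\lambda+(1-\lambda)\alpha_1<\frac23$ and Lemma~\ref{lem:large}(ii) applies. This suffices, because
\[
\frac{\nu_0\alpha_1}\delta=\frac{\ell\cosh^2H_0}{H_0}\ge\ell\Big(\frac1{H_0}+H_0+\frac{H_0^3}3\Big)>2.2\,\ell>1.931 .
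\]
Here the bracket has its minimum $2.220\ldots$ at $H_0^2=(\sqrt5-1)/2$.
\end{proof}

When $\nu_0$ is an integer, the ratio of the two bounds in \eqref{eq:twosided} tends to $1$ as $\gamma\to0$. The constant $\ell$ is therefore sharp, and
\begin{equation}\label{eq:eff}
\max_{n\ge1}\frac{\alpha_n}n=\log(1+\sqrt2)\,\gamma\sqrt\lambda\,\big(1+O(\gamma+\sqrt\lambda)\big).
\end{equation}
For small parameters we can say exactly where the maximum lies.

\begin{theorem}\label{thm:best}
There is an absolute constant $c_0>0$ with the following property. If $\lambda,\gamma\le c_0$, then every $n$ that maximizes $\alpha_n/n$ equals $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$. In particular, the best admissible polynomial among all degrees is given by Theorem~\ref{thm:explicit}.
\end{theorem}
\begin{proof}
For $s>0$ put $\rho(s)=\dfrac{\tanh h\,\tanh sh}{\tanh H\,\tanh sH}<1$ and
\[
D_1(s)=\tanh^2sh,\qquad D_2(s)=\frac{D_1(s)}{R(s)-1},\qquad D_3(s)=\frac{D_1(s)-\rho(s)(2\tanh^2sH-1)}{1-\rho(s)}.
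\]
The three functions agree at $s=\nu$. We know that $\alpha_n=D_1(n)$ for $n\le\nu$, and Lemma~\ref{lem:PZ} gives $\alpha_n\ge D_2(n)$ for $n\ge\nu$.

We claim that $\alpha_n\le D_3(n)$ for all $n$. Write $x=b+(1-b)\sin^2\psi$, and define $P\in\mathcal P_n$ by
\[
P(x)=1-(1-\beta)\cos^2n\psi-\beta'\tan\psi\,\sin n\psi\,\cos n\psi .
\]
Its values at $\psi=j\pi/(2n)$, $0\le j<n$, are $\beta,1,\beta,\dots$. The points $\lambda$ and $0$ correspond to $\psi=ih$ and $\psi=iH$. The conditions $P(\lambda)=0$ and $P(0)=-1$ therefore read
\[
1-\beta-\beta'\tanh h\tanh nh=\frac1{\cosh^2nh},\qquad 1-\beta-\beta'\tanh H\tanh nH=\frac2{\cosh^2nH}.
\]
The solution has $\beta=D_3(n)$, and Lemma~\ref{lem:alt} proves the claim.

Now suppose the theorem fails along a sequence $(\lambda,\gamma)\to(0,0)$. Put $z=s\sqrt\lambda$. Since $h\sim\sqrt{\lambda\gamma}$ and $H\sim\sqrt\lambda$,
\[
R\to\cosh^2z,\qquad \frac{D_1}{\gamma z}\to z,\qquad \frac{D_2}{\gamma z}\to\frac z{\sinh^2z},\qquad \frac{D_3}{\gamma z}\to d(z).
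\]
The convergence is uniform for $z$ in a complex neighborhood of $[\frac12,\frac32]$, so the derivatives converge as well. In particular $\nu\sqrt\lambda\to\ell$. The last three limits have slopes $1$, $1-2\sqrt2\,\ell>-\frac32$ and $-1$ at $z=\ell$.

Let $\mathcal E_n=\alpha_n/(n\gamma\sqrt\lambda)$ and $\mathcal E^*=D_1(\nu)/(\nu\gamma\sqrt\lambda)$, so that $\mathcal E^*\to\ell$. Comparing with the integer nearest to $\nu$, we see that a maximizer $n$ eventually satisfies
\begin{equation}\label{eq:near}
\mathcal E_n\ge\mathcal E^*-\tfrac34\sqrt\lambda .
\end{equation}
We have $\phi\sim\gamma\sqrt\lambda$. As $\alpha_n\le1$ and $1/1.17<\ell$, inequality \eqref{eq:near} forces $n\phi\le1.17$. As $0.877<\ell$, Lemma~\ref{lem:large}(i) then forces $n\le\frac32\nu_0$.

Since $\nu h\to0$, the function $D_1(s)/s$ increases on $(0,\nu]$, so $n\ge\lfloor\nu\rfloor$. A counterexample must therefore have $n\ge\nu+1$. By $\alpha_n\le D_3(n)$, \eqref{eq:d} and \eqref{eq:near}, we get $n\sqrt\lambda\to\ell$. But then the slope $-1$ gives $\mathcal E_n\le\mathcal E^*-(1-o(1))\sqrt\lambda$, contrary to \eqref{eq:near}.
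\end{proof}

For computation, a simple choice is $n=\lfloor\nu_0\rfloor$. Then $p_n$ is evaluated by the Chebyshev recurrence, is bounded by $1$ on $[0,1]$, and has gap at least $\gamma/11$. The algorithm \texttt{PolyPCP} of \cite{FSS} then needs $O(\gamma^{-1}\lambda^{-1/2}\log\frac1{\epsilon\gamma})$ products, while degrees $1$ and $2$ give a factor $\lambda^{-1}$. The order $\gamma^{-1}\lambda^{-1/2}$ is not new, as it also follows from the singular value threshold polynomials of \cite{GSLW}. What Theorems~\ref{thm:sharp} and~\ref{thm:best} add is the best inner polynomial and the sharp constant.

\section{The Optimal Gap for Large Degrees}\label{sec:asym}
Let $G$ be the Green function of $\overline{\mathbb C}\setminus E$ with pole at infinity, and put $g=G(\lambda)$. The Bernstein--Walsh inequality states that $|q|\le e^{nG}\max_E|q|$ for $q\in\mathcal P_n$ \cite{Ran}. Fix $\gamma_1<1$ and assume $\gamma\le\gamma_1$. Implied constants in this section depend only on $\gamma_1$.

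Write $x=\lambda+\delta u$. If the inner endpoints of $E$ are placed at $u=u_\pm$, near $\pm1$, the standard formula for two intervals (see \cite{EY2}) becomes
\begin{equation}\label{eq:green}
G(x)=\phi\int_{u_-}^u\frac{(c-v)\,dv}{\sqrt{(1+\gamma v)(1-\alpha_1v)(v-u_-)(u_+-v)}},\qquad u_-\le u\le u_+ .
\end{equation}
Here $c$ makes the integral vanish at $u=u_+$. The integral is jointly continuous in $u$, $u_\pm$ and $0\le\alpha_1\le\gamma\le\gamma_1$. For $\gamma=0$ and $u_\pm=\pm1$ it equals $\sqrt{1-u^2}$. By compactness, $g\asymp\max_{[a,b]}G\asymp\phi$, and $g/\phi\to1$ as $\gamma\to0$, uniformly in $\lambda$.

Let $\mathcal B$ be the class of real entire functions of exponential type at most $1$ that are bounded on $\mathbb R$. Let $L(t)$ be the least uniform error in approximating $\sgn s$ on $|s|\ge t$ from $\mathcal B$. Eremenko and Yuditskii showed that $L$ is continuous, and that the best approximation is odd and equals $1-L(t)$ at $t$; see \cite{EY1} and \cite[Section 2]{EY2}. Put
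\[
\Phi(t)=\frac{1-L(t)}{1+L(t)},\qquad K=\max\{f'(0):f\in\mathcal B,\ 0\le f(s)\sgn s\le1\text{ on }\mathbb R\}.
\]
Formula \eqref{eq:riesz} gives $K\le\frac12+\sum_j(-1)^js_j^{-2}<0.872$. Thus $K<\ell$.

\begin{theorem}\label{thm:asym}
Take any sequence of triples $(n,\lambda,\gamma)$ with $\lambda\le\frac12$, $\gamma\le\gamma_1$ and $n\sqrt\lambda\to\infty$. Put $t=ng$.
\begin{itemize}
\item[(i)] If $t\to0$, then $\alpha_n/t\to K$.
\item[(ii)] If $t\to t_0\in(0,\infty)$, then $\alpha_n\to\Phi(t_0)$.
\item[(iii)] If $t\to\infty$, then $1-\alpha_n=e^{-(1+o(1))t}$.
\end{itemize}
\end{theorem}
\begin{proof}
We treat (i) and (ii) together, with $t_0=0$ in (i), by Bernstein's method of passing to entire functions. In both cases $\gamma\to0$. So $n(\theta_b-\theta_\lambda)$ and $n(\theta_\lambda-\theta_a)$ are asymptotic to $t$, while $n(\pi-\theta_\lambda)\ge n\theta_\lambda\to\infty$.

\emph{Upper bounds in (i) and (ii).} The functions $s\mapsto p_n(\sin^2\frac12(\theta_\lambda+s/n))$ lie in $\mathcal B$. They are uniformly bounded on $\mathbb R$ by the Bernstein--Walsh inequality, so they form a normal family. Along a subsequence on which they converge to $f$ and $\alpha_n\to\beta$, we have $\beta\le f(s)\sgn s\le1$ for $|s|>t_0$. If $t_0>0$, the function $2f/(1+\beta)$ shows that $\beta\le\Phi(t_0)$. If $t_0=0$, the mean value theorem gives $\alpha_n/t\le f'(0)+o(1)\le K+o(1)$.

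\emph{Lower bounds in (i) and (ii).} Fix $\varepsilon\in(0,\frac12)$. Dilating an extremal function gives an odd $S\in\mathcal B$ of type at most $1-\varepsilon$, with $S(t_0)\le S\le1$ on $[t_0,\infty)$. We can arrange that $S(t_0)=\Phi((1-\varepsilon)t_0)$ if $t_0>0$, and that $S'(0)=(1-\varepsilon)K$ if $t_0=0$. In the second case we first take the odd part.

We next make the lower constraint strict and the derivative integrable. Let $S_0$ be the odd function with $S_0(\infty)=1$ whose derivative is a multiple of $(s/2-\sin(s/2))/s^3$. It has type $\frac12$, and $S_0'>0$. For $0<\eta<\varepsilon/2$ put
\[
S_1=(1-\varepsilon)S+\varepsilon S_0,\qquad F=S_0+\Big(\frac{\sin\eta s}{\eta s}\Big)^2(S_1-S_0).
\]
Then $F\in\mathcal B$ is odd, $F(\infty)=1$, and $F\le1$ on $[t_0,\infty)$. Both $F'$ and $F''$ are integrable, since derivatives of functions in $\mathcal B$ are bounded.

We have $S_1'(t_0)>0$ and $S_1(s)-S_1(t_0)\ge\varepsilon(S_0(s)-S_0(t_0))$ for $s\ge t_0$. Choose $s^*>t_0$ with $S_0(s^*)>S_1(t_0)$. On $[s^*,\infty)$ we have $F\ge\min\{S_0,S_1\}$, which exceeds $S_1(t_0)$ by a fixed amount. On $[0,s^*]$ we have $F\to S_1$ in $C^1$ as $\eta\to0$. So for small $\eta$,
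\begin{equation}\label{eq:strict}
F'(t_0)>0,\qquad \inf_{s\ge s'}F(s)>F(t_0)\quad\text{for every }s'>t_0 .
\end{equation}

Now set
\[
f_n(\theta)=\frac12\int_{\mathbb R}F'(s)\,\chi(\theta-s/n)\,ds .
\]
By the Paley--Wiener theorem this is an even trigonometric polynomial of degree at most $n$. Replacing $\chi$ by $\sgn(\cdot-\theta_\lambda)$ would give $F(n(\theta-\theta_\lambda))$. For $\theta\in[0,\pi]$ the two integrands agree almost everywhere on $|s|<n\theta_\lambda$. Hence, uniformly on $[0,\pi]$,
\[
f_n(\theta)=F(n(\theta-\theta_\lambda))+o(1),\qquad f_n'(\theta)/n=F'(n(\theta-\theta_\lambda))+o(1).
\]
The second estimate follows in the same way, with $F''$ in place of $F'$.

By \eqref{eq:strict}, the function $(f_n-f_n(\theta_\lambda))/(1+\varepsilon)$ eventually corresponds to an admissible polynomial. Its gap is $(F(t_0)+o(1))/(1+\varepsilon)$ if $t_0>0$, and $t(F'(0)+o(1))/(1+\varepsilon)$ if $t_0=0$. Let $\eta\to0$ and then $\varepsilon\to0$.

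\emph{Upper bound on $\alpha_n$ in (iii).} By \eqref{eq:green}, $G$ is unimodal on $[a,b]$. So $G\le g$ on $[a,\lambda]$ or on $[\lambda,b]$. Fix a large integer $M$, and cut the corresponding interval of angles into $M$ pieces of length $2\eta=O(\phi/M)$. With $f(\theta)=p_n(\sin^2\frac\theta2)$, put $\Delta(\theta)=f(\theta+\eta)-f(\theta-\eta)$. Then $|\Delta|\le1-\alpha_n$ on $[0,\theta_a-\eta]\cup[\theta_b+\eta,\pi]$.

Since $\Delta$ is odd, $\Delta^2$ is a polynomial in $x$ of degree at most $2n$. It is at most $(1-\alpha_n)^2$ on a pair of intervals with $u_\pm=\pm1+O(1/M)$. By the continuity of \eqref{eq:green}, the Green function of this pair is at most $G+\varepsilon_Mg$ on $[a,b]$, where $\varepsilon_M\to0$ as $M\to\infty$. Apply the Bernstein--Walsh inequality at the midpoints of the $M$ pieces and add. The sum of the values of $\Delta$ telescopes, and we obtain
\[
\alpha_n\le M(1-\alpha_n)\,e^{(1+\varepsilon_M)t}.
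\]
As $M$ is arbitrary, $1-\alpha_n\ge e^{-(1+o(1))t}$.

\emph{Lower bound on $\alpha_n$ in (iii).} We construct two polynomials $W$ and $Q$ that have only real zeros and equal $1$ at $\lambda$. Let $k$ be the least integer with $k\ge1/\phi$ and $|\sin k\theta_\lambda|\ge\frac12$. Since $\phi\le\theta_\lambda\le\pi/2$, we have $k=O(1/\phi)$. With $T(x)=T_k(1-2x)$, put
\[
W(x)=\frac{T(x)-T(\lambda)}{T'(\lambda)(x-\lambda)}.
\]
We have $\delta|T'(\lambda)|=k\phi|\sin k\theta_\lambda|\ge\frac12$, so $|W|\le4/|u|$ on $E$.

Let $m=\lfloor(n+1)/2\rfloor-3k$, so that $2mg\ge t-O(1)$. For $Q$ we use the device of Akhiezer and Widom \cite{Wid} of cancelling a period with one extra Green function. Let $\omega(z)$ be the harmonic measure of $[0,a]$ in $\overline{\mathbb C}\setminus E$. It takes every value in $(0,1)$ on $(\mathbb R\cup\{\infty\})\setminus[0,1]$. Choose $\zeta$ there with $m\omega(\infty)+\omega(\zeta)\in\mathbb Z$, omitting $\zeta$ if $m\omega(\infty)\in\mathbb Z$.

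There is then a single-valued meromorphic function $\Psi$ on $\overline{\mathbb C}\setminus E$ with $\log|\Psi|=mG+G(\cdot,\zeta)$ and $\Psi(\lambda)>0$. Its boundary values on the two sides of $E$ are conjugate and unimodular. So $Y=\frac12(\Psi+1/\Psi)$ extends to a real rational function, with poles only at $\infty$ and $\zeta$. All zeros of $Y$ lie in $E$, $|Y|\le1$ on $E$, and $Y(\lambda)\ge\frac12e^{mg}$. Put
\[
Q(x)=\frac{x-\zeta}{\lambda-\zeta}\cdot\frac{Y(x)}{Y(\lambda)},
\]
dropping the first factor if $\zeta$ is absent or infinite. Then $Q\in\mathcal P_{m+1}$. Since $|\lambda-\zeta|\ge\delta$, we have $|Q|\le4|u|e^{-mg}$ on $E$.

From here on we use the variable $u$. The polynomial $\Omega=(u^2-1)W^6Q^2$ satisfies $\Omega(0)=-1$ and $0\le|u|\Omega\le4^8e^{-2mg}$ on $E$. Its zeros are real, so $|\Omega(iy)|\ge1+y^2$. Let $P$ be the Hermite interpolant of $\sgn u$ at these zeros. Hermite's contour formula gives
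\[
\sgn u-P(u)=\frac{\Omega(u)}\pi\int_{\mathbb R}\frac{dy}{\Omega(iy)(u-iy)},\qquad u\in\mathbb R\setminus\{0\},
\]
so $|P-\sigma|\le\Omega$ on $E$. Rolle's theorem, applied separately to the negative and the positive nodes, accounts for all zeros of $P'$. Hence $P$ is monotone between the two groups of nodes, and $|P(0)|\le1$.

Finally let $p=P+(P(0)+2u)\Omega$. Its degree is at most $6k+2m-1\le n$. It vanishes at $u=0$ and equals $\pm1$ at $u=\pm1$. On $E$ we have $|u|\ge1$, and therefore
\[
1\le\sigma p\le1+4|u|\Omega\le1+4^9e^{-2mg}.
\]
Dividing by the right side gives an admissible polynomial. Thus $1-\alpha_n=O(e^{-t})$.
\end{proof}

For fixed $\lambda<\frac12$ we have $\alpha_1<\gamma$, so $c<0$ in \eqref{eq:green} and $g<\max_{[a,b]}G$. The error of unconstrained approximation of $\sgn$ decays with the exponent $\max_{[a,b]}G$ \cite{EY2}. Part (iii) therefore shows that admissibility costs a factor that is exponential in $n$.

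\section{Conclusion}\label{sec:concl}
The optimization problem of \cite{FSS} has a unique solution in every degree. The solution is explicit for $n\le\max\{3,\lceil\nu\rceil\}$. No degree gives a gap per product above $\nu_0\alpha_1$, and for small $\lambda$ and $\gamma$ the best degree lies in the explicit range. By \eqref{eq:eff}, it improves on the optimal quadratic by a factor asymptotic to $\frac12\log(1+\sqrt2)\,\lambda^{-1/2}$.

Two questions remain. For $n>\max\{3,\lceil\nu\rceil\}$ we have a characterization, bounds and asymptotics, but no closed formula. Also, the constant $c_0$ in Theorem~\ref{thm:best} comes from a limiting argument, and we have not computed it.

\end{document}
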